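# Reverse Hashing with H Counter Updates per Packet: The Optimal Memory Exponent for Real Linear Sketches

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A sketch for heavy change detection should be linear, change few counters per packet, and reveal the keys of the heavy flows. The reversible sketch of Schweller et al. identifies one of $n$ keys from the addresses of its $H$ counters, which takes $\Omega(n^{1/H})$ counters. We lower the exponent to $1/(2H-1)$. For $2\le H\le\log(n/k)$, our sketch has $O(kH(n/k)^{1/(2H-1)})$ counters and lists $O(k)$ keys in time nearly linear in its size. Each flow with more than $1/k$ of the total change is listed with any fixed probability below one. For fixed $H$, $k\ge20$ and large $n/k$, no linear sketch for real-valued streams is smaller by more than a constant factor. Both results extend to $\ell_p$ norms, $1\le p\le2$, with exponent $1/(H+(H-1)/p)$. A second construction is correct on all keys at once with high probability. Finally, we show that on integer streams, linear sketches with polylogarithmically many $O(\log n)$-bit words must change $\Omega(\log n/\log\log n)$ words per packet.

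## I. Introduction

Change detection asks which flows differ most between two traffic records. Linear sketches suit this task because the sketches of different intervals or routers can be added and subtracted. On a fast link, three costs matter: the number of counters, the number of counters changed by one packet, and the time needed to recover the heavy keys.

Schweller et al. [1] designed the *reversible sketch* around these costs. With polylogarithmic memory, it changes $\Theta(\log n/\log\log n)$ counters per packet and recovers keys in time $n^{O(1/\log\log n)}$. Its accuracy theorem (Theorem 2 of [1]) applies to a separate verifier sketch, and so controls only false positives. The later ExpanderSketch [2] has a complete guarantee and polylogarithmic detection time per heavy key, with $O(\log n)$ counter changes per packet.

These sketches add plus or minus the packet's value to their counters. With $S$ counters and $H$ changes per packet, such a sketch can treat a key in at most $(2S+1)^H$ different ways. For fixed $H$ it therefore needs $S=\Omega(n^{1/H})$ to identify even one flow, however its parameters are tuned. This leaves three questions.

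- How many counters are needed when a packet may change only $H$ of them?
- Can that number be reached with fast detection and a proven bound on missed keys?
- Is the $\log n/\log\log n$ update cost of [1] necessary for linear sketches?

We make the following contributions.

- We store nearly half of each key in the *ratios* between its counters. This gives the exponent $1/(2H-1)$ at constant failure probability per key (Theorem 1). For $H=5$, a value used in [1], $n^{1/5}$ becomes $n^{1/9}$.
- We prove that this exponent is optimal for real-valued streams, with arbitrary coefficients and unlimited detection time (Theorem 2).
- Given a sufficiently large polylogarithmic number of counters per heavy key, we exclude all false positives and false negatives with high probability (Theorem 3).
- We show that the update cost of [1] has the optimal order among linear sketches with polylogarithmically many $O(\log n)$-bit words (Theorem 4).

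Section II gives the model and the results. Sections III and IV describe recording and detection, and Section V proves the lower bounds. Section VI covers related work, and Section VII concludes.

## II. Overview

### A. Data Stream Model and Linear Sketches

Keys lie in $[n]=\{0,\dots,n-1\}$, where $n$ is a power of two. Logarithms are binary. An item $(x,u)$ with $u\in\mathbb R$ adds $u$ to coordinate $x$ of a vector $v$.

A *linear sketch* stores $\Pi v$, where $\Pi$ is a random real $S\times n$ matrix chosen independently of $v$. It makes $H$ *accesses* if every column has at most $H$ nonzero entries. Evaluating hash functions counts as computation. For change detection we subtract two sketches, so that $v$ is the vector of changes.

### B. Problem Formulation

Fix $p\in[1,2]$ and an integer $k\le n$. A key is *heavy* if $|v_x|^p>\|v\|_p^p/k$. The detector outputs a list of keys with estimates $\hat v_x$, and unlisted keys have $\hat v_x=0$.

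Let $v_{-k}$ be $v$ with its $k$ largest entries in magnitude set to zero. A key is *correct* if
$$|\hat v_x-v_x|\le\Delta:=k^{-1/p}\|v_{-k}\|_p .$$
A correct heavy key is necessarily listed.

The setting of [1] is $p=1$, with total change $D=\|v\|_1$. Take $k=\lceil1/\epsilon\rceil$ and report the keys with $|\hat v_x|\ge\phi D$. A correct key is then reported if its change exceeds $(\phi+\epsilon)D$, and is not reported if its change is below $(\phi-\epsilon)D$. These are the two conclusions of Theorem 2 of [1].

### C. Main Bounds

Define
$$\theta=\frac1{H+(H-1)/p}.$$
Thus $\theta=1/(2H-1)$ for $p=1$, and $\theta=2/(3H-1)$ for $p=2$.

**Theorem 1:** Let $2\le H\le\log(n/k)$ and $0<\delta<1$. There is a linear sketch with $H$ accesses and
$$S=O\big(\delta^{-1}kH(n/k)^\theta\big)$$
counters that lists $O(k/\delta)$ keys. For every $v$, each key is correct with probability at least $1-\delta$, and the expected number of incorrect keys is at most $\delta k$. An update takes $O(\log n)$ operations, and detection takes $O(S)+(k/\delta)\log^{O(1)}n$.

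**Theorem 2:** Let $\ell\ge k\ge20$ and $2\le H\le\log(n/k)$. Suppose a linear sketch with $S$ counters and $H$ accesses lists at most $\ell$ keys and, for every $v\in\mathbb R^n$, lists each heavy key with probability at least $2/3$. Then, for an absolute constant $c>0$,
$$\max\{S,kH\}\ \ge\ c\,k\,H^{3p/(2p+2)}\,(n/\ell)^\theta .$$

Take constant $\delta\le1/3$, $k\ge20$, and lists of size $O(k)$. For fixed $H$ and large $n/k$, the optimal size is then $\Theta(k(n/k)^\theta)$. For $p=2$ it is $\Theta(kH(n/k)^\theta)$ for all $H$ up to a small constant times $\log(n/k)$. For $p=1$ and growing $H$, the two bounds differ by a factor $O(H^{1/4})$.

The size in Theorem 1 grows linearly in $1/\delta$. The next result handles small $\delta$.

**Theorem 3:** For every $\eta>0$ there is a constant $C$ with the following property. If $0<\delta\le1/2$ and $\log^C(n/\delta)\le B\le n$, there is a linear sketch with at most $kB$ counters and
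$$H\le\Big(\frac p{p+1}+\eta\Big)\frac{\log n}{\log B}+C\Big(1+\frac{\log(k/\delta)}{\log B}\Big)$$
accesses such that, for every $v$, all keys are correct with probability at least $1-\delta$. An update takes $\log^{O(1)}(n/\delta)$ operations, and detection takes $O(kB)$.

When $k\ge20$ and $kB/\delta=n^{o(1)}$, Theorem 2 shows that no sketch with lists of size $n^{o(1)}$ can lower the constant $p/(p+1)$.

Theorem 2 needs real-valued inputs, since several integer counters can be packed into one word. To allow for such packing, define a *word sketch* as follows. Its $S$ words are elements of abelian groups $G_1,\dots,G_S$, each of order at most $2^w$. Its state is $\sum_xv_xa_x$, where each randomly chosen $a_x\in\prod_iG_i$ has at most $H\ge1$ nonzero components. The $a_x$ may have any joint distribution.

**Theorem 4:** Let $w=O(\log n)$. Suppose a word sketch lists at most $\sqrt n$ keys. Suppose also that for every nonnegative integer vector with $0<\|v\|_1\le n$, a key holding at least $9/10$ of $\|v\|_1$ is listed with probability at least $2/3$. Then $H=\Omega(\log n/\log(S\log n))$.

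### D. Notation for the Analysis

Our detectors do not use $\Delta$, and their analysis works with any larger value. By taking a limit we may assume $\Delta>0$. It also suffices to prove error $3\Delta$ and then replace $k$ by $9k$.

The *mass* of a key is $\mu(x)=\min\{1,|v_x|^p/\Delta^p\}$. The total mass is at most $2k$. The *leader* of a set of keys is a member $x$ with largest $|v_x|$. Let $r$ be the mass of the other members, and let $W=\sum_{y\ne y'}\mu(y)\mu(y')$, summed over ordered pairs in the set. Since $W\ge\sum_{y\ne x}\mu(y)(\mu(x)+r-\mu(y))$,
$$W\ge r^2\quad\text{and}\quad W\ge\mu(x)\,r.\tag{1}$$
For pairwise independent uniform signs $s(y)$ and reals $z_y$,
$$\mathbb E\Big|\sum_ys(y)z_y\Big|^p\le\Big(\sum_yz_y^2\Big)^{p/2}\le\sum_y|z_y|^p.\tag{2}$$

## III. Streaming Data Recording

A table with $m$ buckets gives two kinds of information about a dominant flow. The address of its bucket carries $\log m$ bits. Hashing also reduces the interference in that bucket by a factor of about $m^{1/p}$, so the value can carry $(\log m)/p$ further bits. One of the $H$ values must be spent on the unknown size of the flow. This leaves $(H+(H-1)/p)\log m$ bits for the key.

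### A. Grouping and Mangling

Let $P$ be a power of two of order $k/\delta$, with a large enough constant. If $P\ge n$, we store $v$ exactly. Otherwise write $x=(x',x'')$, where $x'$ has $\log P$ bits. Assign $x$ to *group* $x'\oplus g(x'')$, where $g$ is pairwise independent. Distinct keys share a group with probability at most $1/P$, and within a group $x''$ determines $x$.

Each group has $H$ tables of $m=2^b$ counters, where $b=\lceil\theta\log(n/k)\rceil+b_0$ for a large constant $b_0$. Put $q=\lfloor b/p\rfloor$ and $L=2^q$, so that $L^p\le m$.

We mangle keys in a Galois field, as in [1]. The *message* of $x$ is the product of $x''$ with a fixed, uniformly random nonzero element of $GF(2^M)$. The length $M$ is set below. The messages of two keys in one group differ by a uniformly random nonzero vector.

### B. Address Words and Value Words

**Lemma 1:** There are constants $\rho_0,C_0>0$ such that, for all $N\ge1$ and $0<\rho\le\rho_0$, some binary linear code of length $N$ and dimension at least $(1-C_0\rho^{1/3})N>0$ corrects $\rho N$ errors. It has no identically zero coordinate, and it can be built and decoded in time $N^{O(1)}$.

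*Proof:* We use classical codes [3]. If $\rho N<1$, take the whole space. Otherwise, if $\rho\le(\log N)^{-3/2}$, take a shortened BCH code. Its redundancy is at most $\rho N\lceil\log(N+1)\rceil=O(\rho^{1/3}N)$.

In the remaining case, use blocks of length $N_0=\lceil2\log N\rceil$ with a greedy linear inner code correcting $\sqrt\rho N_0$ errors. Its relative redundancy is $O(\sqrt\rho\log(1/\rho))$. At most $\sqrt\rho N/N_0$ blocks are decoded wrongly, and an outer Reed–Solomon code corrects them with at most $2\sqrt\rho N$ further redundant bits. Fewer than $N_0=O(\rho^{1/3}N)$ positions are left over, and we set them to zero.

Finally, replace each identically zero coordinate by a copy of a message bit, which the decoder resets to zero. ∎

Each key receives *address words* $h_1,\dots,h_H\in[m]$ and *value words* $d_1,\dots,d_H\in[L]$, with $d_1=0$. We cut its message into $b+q$ pieces and encode each by Lemma 1. Bits are numbered from the least significant.

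- For $0\le i<b$, the $i$th bits of $h_1,\dots,h_H$ form a codeword with $\rho=\rho_0m^{-1/2}$.
- For $0\le i<q$, the $i$th bits of $d_2,\dots,d_H$ form a codeword with $\rho=\rho_02^{-i/2}$.

Let $M$ be the total dimension of these codes. Their total redundancy is $O(H)(bm^{-1/6}+\sum_i2^{-i/6})=O(H)$. Hence
$$M\ge bH+q(H-1)-O(H)\ge b/\theta-O(H)\ge\log(n/k)$$
for large $b_0$, because $1/\theta\ge H$. So $x''$ fits in $M$ bits.

Each $h_j$ is a surjective linear function of the message. Two keys in one group therefore have the same $h_j$ with probability at most $1/m$.

Let $s:[n]\to\{\pm1\}$ be 4-wise independent. The grouping, the mangling and $s$ are chosen independently.

INSERT($x,u$)
1. Compute the group of $x$ and the words $h_j,d_j$.
2. For $j=1,\dots,H$, add $s(x)(L+d_j)u$ to counter $T[j][h_j]$ of that group.

Mangling and encoding together form one binary linear map on $O(\log n)$ bits, so an update takes $O(\log n)$ word operations. The sketch has $PHm$ counters, as Theorem 1 requires. Its coefficients are integers of magnitude below $2m$.

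## IV. Reverse Hashing

### A. Algorithm

We run the following procedure on every group. It outputs nothing if a step is undefined or yields no valid key.

REVERSE_GROUP
1. In each table $j$, find a counter of largest magnitude. Let $\hat h_j$ be its address and $A_j$ its magnitude.
2. Decode the $b$ address codes from $\hat h_1,\dots,\hat h_H$.
3. For $j\ge2$, set $\hat d_j=L(A_j/A_1-1)$.
4. For $i=0,\dots,q-1$, round each $\hat d_j$ to the nearest integer whose $i$ low bits are those already decoded. Decode value code $i$ from the $i$th bits of the results.
5. Undo the mangling to obtain a key $\hat x$. Output it with estimate $s(\hat x)T[1][\hat h_1]/L$.

This takes $O(Hm)+\log^{O(1)}n$ operations per group.

### B. Accuracy Analysis

**Lemma 2:** Fix the keys of a group, and define $W$ as in Section II-D. With probability $1-O(W)$, all these keys have error at most $3\Delta$.

*Proof:* Let $x$ be the leader. We may assume $W\le10^{-4}$, so $r\le1/100$ by (1). Every other key $y$ then has $|v_y|<\Delta$ and $v_y^2\le\mu(y)\Delta^2$.

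Let $z_j\in\mathbb R^m$ be the contribution of these other keys to table $j$. Call the table *noisy* if $\|z_j\|_2\ge L\Delta/2$. Given the mangling, $\|z_j\|_2^2$ has mean at most $4L^2\Delta^2r\le0.04L^2\Delta^2$. Its variance is at most $2(2L\Delta)^4\sum\mu(y)\mu(y')$, summed over ordered pairs that share a bucket. Chebyshev's inequality, averaged over the mangling, shows that each table is noisy with probability $O(W/m)$.

Suppose $\mu(x)<1$. Unless table 1 is noisy, all its counters have magnitude below $1.5L\Delta$. Whatever key is output, every error is then at most $2.5\Delta$.

Now suppose $\mu(x)=1$, so $|v_x|\ge\Delta$ and $r\le W$. Write the counter of $x$ in table $j$ as $s(x)v_x(L+d_j+e_j)$. By (2),
$$\mathbb E|e_j|^p\le(2L)^pr/m\le4W .$$
In a table that is not noisy, this counter is the unique largest one. By Markov's inequality, the fraction of noisy tables exceeds $\rho_0m^{-1/2}$ with probability $O(W)$. Otherwise step 2 succeeds.

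With probability $1-O(W)$, table 1 is not noisy and $|e_1|\le1/100$. In that case every table $j$ that is not noisy satisfies
$$|\hat d_j-d_j|=\frac{|Le_j-(L+d_j)e_1|}{L+e_1}\le2|e_j|+\frac14.\tag{3}$$

If the $i$ low bits are right, round $i$ of step 4 obtains $d_j$ whenever $|\hat d_j-d_j|<2^{i-1}$. By (3), this can fail only if table $j$ is noisy or $|e_j|\ge2^{i-3}$. That event has probability $O(W2^{-i})$, since $p\ge1$ and $2^i\le m$. It therefore occurs in more than a $\rho_02^{-i/2}$ fraction of tables $2,\dots,H$ with probability $O(W2^{-i/2})$. These bounds sum to $O(W)$.

Outside these events the procedure outputs $x$, with error below $\Delta/2$. Every other key has error below $\Delta$. ∎

*Proof of Theorem 1:* Fix a key, and let $r'$ be the mass of the other keys in its group. Then $\mathbb Er'\le2k/P$. Also $W\le2r'+r'^2$, so $\min\{1,W\}\le3r'$. By Lemma 2, the key has error above $3\Delta$ with probability $O(k/P)$.

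A key with such an error either has mass 1 or is the output of a group where the conclusion of Lemma 2 fails. At most $2k$ keys have mass 1. The expected number of failing groups is $O(\mathbb E\sum W)=O(k^2/P)$. So the expected number of such keys is $O(k^2/P)$, and the choice of $P$ completes the proof. ∎

### C. Detecting All Keys at Once

The scheme above can lose two heavy keys that share a group. To avoid this, we separate them afresh in each table and link the pieces with the code behind the ExpanderSketch.

**Lemma 3** ([2], as stated in [4, Theorem 3.6])**:** There are constants $C_1>1$ and $\alpha>0$ with the following property. Let $H\le\log|X|$, and fix any functions $g_1,\dots,g_H:X\to[Y]$. There are maps $E_j:X\to[Z]$, with $Z\le(|X|^{1/H}Y)^{C_1}$, and a decoder. The decoder takes $H$ lists in $[Y]\times[Z]$, each with distinct first components. It returns at most $C_1Y$ elements, including every $y$ for which $(g_j(y),E_j(y))$ is in list $j$ for at least $(1-\alpha)H$ values of $j$. Encoding and decoding take polynomial time.

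*Proof of Theorem 3:* Choose a constant $\varepsilon<\alpha$ that is small in terms of $\eta$ and the constants in Lemma 3. Then choose $C$ large. Let $H$ be the integer part of the stated bound, and put
$$b=\lfloor(1-\varepsilon)\log B\rfloor,\quad\nu=\lfloor\varepsilon^2\log B\rfloor,\quad f=\lfloor\varepsilon\nu/32\rfloor,\quad t=\lfloor\varepsilon H\rfloor .$$
As before, $q=\lfloor b/p\rfloor$ and $L=2^q$.

*Recording.* We use the following mutually independent hash functions.

- A $\lambda$-wise independent function, with $\lambda=\lceil\log(8k/\delta)\rceil$, assigns keys to $P$ groups. Here $P$ is the power of two in $[k,2k)$.
- A pairwise independent function gives each key a *fingerprint* $y\in X=[2^{fH}]$.
- For each table $j$, pairwise independent functions give a *name* $g_j(y)\in[2^\nu]$, an *offset* $o_j(y)\in[2^b]$, and a sign $s_j(x)$.

Encode part of $x$ as $(h_1,\dots,h_H)$ with a Reed–Solomon code over $GF(2^b)$ that corrects $t$ errors. The first $2t+1$ tables are *reference tables* and have $d_j=0$. Encode the rest of $x$ into the remaining $d_j$ with a Reed–Solomon code over $GF(2^q)$ that corrects $t$ errors. Both fields have at least $H$ elements. The number of bits available is
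$$(H-2t)b+(H-4t-1)q\ge(1-O(\varepsilon))(1+1/p)H\log B\ge\log n .$$

An item $(x,u)$ adds $s_j(x)(L+d_j)u$ to table $j$ of its group, at address
$$\big(g_j(y),\ E_j(y),\ h_j\oplus o_j(y)\big).$$
There are at most $PHB^{1-\varepsilon+O(\varepsilon^2)}\le kB^{1-\varepsilon/2}$ counters, which leaves room to replace $k$ by $9k$.

*Isolation.* In one group, sum the product of the masses over all ordered $\lambda$-tuples of distinct keys. This sum has expectation at most $2^\lambda$. It is at least $(2\lambda)^\lambda$ if the group has mass $K:=3\lambda$ or more. So all groups have mass below $K$, except with probability $P2^{-\lambda}\le\delta/4$.

A *class* is the set of keys with a given group and fingerprint. The expected sum of $W$ over all classes is at most $PK^2/|X|\le\delta/(4B^2)$. By (1), except with probability $\delta/4$, the non-leaders of every class have mass at most $1/B\le2^{-\nu-b}$. Fix groups and fingerprints with these properties.

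*Good tables.* Consider a class with leader $x$. Call table $j$ *good* for it if the other keys of the group contribute, in magnitude,

- less than $L\Delta/2$ to every counter with the name of $x$, and
- at most $\Delta/100$ to the counter of $x$.

We check this in two stages. First, the other keys with the name of $x$ have expected mass at most $2K2^{-\nu}$. Those that also share its third address component have expected mass at most $2K2^{-\nu-b}$. Except with probability $4K2^{-\nu/2}$, these masses are at most $2^{-\nu/2}$ and $2^{-\nu/2-b}$. This event depends only on $g_j$ and $o_j$, so it is independent across tables.

Second, fix all names and offsets. In a table that passed the first stage, all these keys have mass below 1. By (2) and Markov's inequality, the table is good except with probability $O(2^{-\nu/2})$ over $s_j$. This is again independent across tables.

For large $C$, each stage fails in a given table with probability at most $2^{-\nu/4}$. The probability that some class loses more than $\varepsilon H/2$ tables in either stage is at most
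$$2P\,2^{fH}\,2^H\,2^{-\varepsilon\nu H/8}\le2P\,2^{-\varepsilon\nu H/16}\le\delta/2 .$$
So, with probability at least $1-\delta$ overall, every class has at most $t$ tables that are not good.

*Detection.* In each table of a group, select a counter of largest magnitude for each name. Give the first two components of the selected addresses to the decoder of Lemma 3. For each returned fingerprint $y$, read the selected counters with names $g_j(y)$ and proceed as follows.

1. Remove the offsets and decode the address code.
2. Compute $\hat d_j$ as in Section IV-A, with $A_1$ replaced by the median magnitude in the reference tables. Round to the nearest integers and decode the value code.
3. If the resulting key $\hat x$ has this group and fingerprint, output it. Its estimate is the median, over the reference tables, of $s_j(\hat x)/L$ times the selected counter.

If a leader has mass 1, its counter is selected in every good table, so its fingerprint is returned. The calculation in (3) shows that its words are read correctly in those tables. The leader is therefore output with error at most $\Delta/100$.

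If a leader has mass below 1, any estimate output for its class has magnitude at most $1.01\Delta$. In both cases the non-leaders have $|v_x|<\Delta$, so every error is at most $3\Delta$.

Beyond scanning the counters, each group takes $(2^\nu\log(n/\delta))^{O(1)}=O(B)$ operations. ∎

### D. Comparison with Earlier Sketches

**TABLE I.** Heavy change detection ($p=1$) at a constant threshold. In the last row, $B$ and $\delta$ are as in Theorem 3, with $B/\delta=n^{o(1)}$.

| Scheme | Counters | Accesses | Detection | Proven guarantee |
|---|---|---|---|---|
| Reversible sketch [1], fixed $H$ | $\Omega(n^{1/H})$ | $H$, plus verifier | not stated | false positives |
| Reversible sketch [1] | $\log^{O(1)}n$ | $\Theta(\frac{\log n}{\log\log n})$ | $n^{O(1/\log\log n)}$ | false positives |
| ExpanderSketch [2] | $O(\log n)$ | $O(\log n)$ | $\log^{O(1)}n$ | all keys, failure $1/\mathrm{poly}(n)$ |
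| Theorem 1 | $O(Hn^{1/(2H-1)})$ | $H$ | $O(S)+\log^{O(1)}n$ | all keys, constant failure |
| Theorem 3 | $O(B)$ | $(\frac12+\eta+o(1))\frac{\log n}{\log B}$ | $O(B)$ | all keys, failure $\delta$ |

## V. Lower Bounds

### A. Real-valued Streams

We hide heavy keys in Gaussian noise carried by $O(S)$ random keys. We then compare the volume available to the sketch with the volume that one set of heavy keys occupies as its values vary.

We use the following result [5, Corollary 1.5]. If $\sum u_iu_i^\top=I$ and all $\|u_i\|^2\le\gamma$, the vectors can be split into $r$ parts, each with $\|\sum u_iu_i^\top\|\le(r^{-1/2}+\gamma^{1/2})^2$. By adding short vectors, it also applies when $\sum u_iu_i^\top\preceq I$.

*Proof of Theorem 2:* In this proof, $C$ denotes absolute constants, vector norms without a subscript are Euclidean, and matrices are inverted on their ranges.

Add zero rows so that $S\ge kH$. If $S>n/(2\cdot10^4)$, the bound follows from $\theta\le2/5$ and $H\le\log(n/k)$. Otherwise put
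$$\beta=S/k,\quad N=10^4S,\quad\kappa=\lfloor k/20\rfloor,\quad Q=(100N/\kappa)^{1/p},\quad Z=Q/\sqrt H .$$
Then $N\le n/2$, $Q=\Theta(\beta^{1/p})$, and $1\le Z\le C\beta$.

*Step 1: The input.* Choose distinct keys $x_1,\dots,x_N$ uniformly at random. Give $x_i$ the value $g_i/Q$, where the $g_i$ are independent standard Gaussians. For $i\le\kappa$, add an independent $\alpha_i$, uniform in $[2,3]$. All other values are zero.

With probability at least $0.99$ we have $\sum|g_i/Q|^p\le\kappa$, and then $\|v\|_p^p\le18\kappa+2\kappa\le k$. Also $\Pr[|g_i|\ge Q]\le0.01$. So for each $i\le\kappa$, with probability at least $0.65$, the key $x_i$ is listed and $v_{x_i}\in[1,4]$. Fix $\Pi$ and the detector's coins so that this holds on average over $i\le\kappa$.

*Step 2: Selecting well-conditioned listed keys.* Let $a_i$ be the column of $x_i$. Put $\Gamma=\sum_{i\le N}a_ia_i^\top$ and $u_i=\Gamma^{-1/2}a_i$. Then $\sum u_iu_i^\top$ is a projection of rank at most $S$.

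Given the set of $N$ keys, their order is uniform. Hence $\mathbb E\|u_i\|^2\le S/N$. For $i\le\kappa$, the projection of $u_i$ on the span of the other $u_j$ with $j\le\kappa$ has expected squared length at most $2\kappa/N$. So each of the following fails with probability at most $0.01$:

- (i) $\|u_i\|\le1/10$;
- (ii) that projection has squared length at most $200\kappa/N$.

Let $s_0\ge0$ be the largest integer with $2^{s_0}\le\min\{Z,\sqrt{N/(400\kappa)}\}$. The *level* of $u_i$ is $\min\{s_0,\lfloor\log(1/\|u_i\|)\rfloor\}$. At a level $s<s_0$, condition (ii) puts $u_i$ at distance at least $2^{-s}/3$ from the span above. Define weights $\omega_s=(s+1)^2$ for $s<s_0$, and $\omega_{s_0}=1$. Then $\sum_s1/\omega_s<3$.

Let $M_s=\sup_{\|\xi\|=1}\sum|\langle\xi,u_i\rangle|$, summed over the indices $i\le\kappa$ of level $s$. We claim that
$$\mathbb EM_s\le\kappa/\sqrt N+4\cdot2^{-s}\sqrt\kappa\le5\cdot2^{-s}\sqrt\kappa .$$
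Sampling with replacement can only increase this expectation, by Hoeffding's convex comparison in its vector form [6]. For independent copies $X_i$ of a random vector $X$, symmetrization and contraction [7, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_\xi\sum_{i\le\kappa}|\langle\xi,X_i\rangle|\le\kappa\sup_\xi\mathbb E|\langle\xi,X\rangle|+4\sqrt{\kappa\,\mathbb E\|X\|^2}.$$
Take $X$ uniform among $u_1,\dots,u_N$, replaced by zero if its level is not $s$. Then $\|X\|\le2^{-s}$ and $\mathbb E\langle\xi,X\rangle^2\le1/N$, which proves the claim. So, except with probability $0.01$,

- (iii) $M_s\le1500\,\omega_s2^{-s}\sqrt\kappa$ for all $s$.

In expectation, at least $0.62\kappa$ indices $i\le\kappa$ are listed, have values in $[1,4]$, and satisfy (i)–(iii). With probability at least $0.49$ there are at least $\kappa/4$ of them. Some level $s$ then contains at least $\kappa/(12\omega_s)$. Split these into four parts by [5], with $\gamma=1/100$, and take the largest part.

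Thus, with probability at least $0.49$, there are a level $s$ and a set $T\subseteq\{1,\dots,\kappa\}$ of size $t\ge\kappa/(48\omega_s)$ for which the following event $\mathcal E(s,T)$ holds:

- (a) for all $i\in T$, the key $x_i$ is listed and $v_{x_i}\in[1,4]$;
- (b) $\|\sum_Tu_iu_i^\top\|\le1/2$;
- (c) $\|\sum_T\lambda_iu_i\|\le6000\,\omega_s2^{-s}\sqrt\kappa$ for all $\lambda\in[1,4]^T$;
- (d) if $s<s_0$, the Gram determinant of $(u_i)_{i\in T}$ is at least $(2^{-s}/3)^{2t}$.

*Step 3: The probability of one event.* Fix $s$ and $T$. Condition on the keys $x_i$ and the variables $\alpha_i$ with $i\notin T$. This fixes $\Gamma'=\sum_{i\notin T}a_ia_i^\top$. Call a tuple $x_T$ *admissible* if (b)–(d) hold. Each tuple has probability at most $(2/n)^t$.

For an admissible tuple, (b) gives $\Gamma/2\preceq\Gamma'\preceq\Gamma$. The Gram matrix of the vectors $w_i=Q\,\Gamma'^{-1/2}a_i$, $i\in T$, therefore lies between $Q^2$ and $2Q^2$ times that of the $u_i$. The sketch $\Pi v$ is a fixed affine function, not depending on $x_T$, of
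$$y=\sum_T\lambda_iw_i+z .$$
Here $\lambda_i=v_{x_i}$, and $z$ is an independent standard Gaussian on the range of $\Gamma'$. The vector $\lambda$ has density at most 1.

Let $f_{x_T}$ be the density of $y$ restricted to the event $\lambda\in[1,4]^T$. For each $y$, at most $\ell^t$ tuples lie in the output list. Hence
$$\Pr[\mathcal E(s,T)]\le(2\ell/n)^t\int\max_{x_T\text{ admissible}}f_{x_T}(y)\,dy.\tag{4}$$

The columns of $x_T$ are supported on some set $U$ of $tH\le S$ rows. The number of such sets is at most $(eS/(tH))^{tH}\le(C\omega_s\beta/H)^{tH}$. For fixed $U$, all the $w_i$ lie in a fixed subspace $V$ of dimension $d\le tH$. On $V^\perp$, the density $f_{x_T}$ has a standard Gaussian factor, which integrates to one.

By (c), $w=\sum_T\lambda_iw_i$ has norm at most $R=C\omega_sQ2^{-s}\sqrt\kappa$. So for $y\in V$,
$$e^{-\|y-w\|^2/2}\le e^{-\|y-w\|^2/4}\;e^{-(\|y\|-R)_+^2/4}.$$

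Integrate the first factor against the density of $\lambda$. The result is at most $\chi_s^t$, where $\chi_{s_0}=1$ and $\chi_s=11\cdot2^s/Q$ for $s<s_0$. In the latter case, the integral over all of $\mathbb R^T$ is at most $(4\pi)^{t/2}$ divided by the square root of the Gram determinant of the $w_i$, and (d) applies.

The second factor does not depend on $x_T$. Put $\zeta=1+R/\sqrt{tH}$. Since $(\|y\|-R)_+^2\ge\|y\|^2/(2\zeta^2)-tH$,
$$(2\pi)^{-d/2}\int_Ve^{-(\|y\|-R)_+^2/4}\,dy\le e^{tH/4}(2\zeta)^d\le(3\zeta)^{tH}.$$
Moreover $\zeta\le C\omega_s^{3/2}Z2^{-s}$, because $\kappa/t\le48\omega_s$ and $Z2^{-s}\ge1$.

*Step 4: Summing.* There are at most $(48e\,\omega_s)^t$ sets $T$ of size $t$. Summing (4) over them, and bounding the integral by a sum over $U$, gives at most $F_s^t$, where
$$F_s=C^H\omega_s^{3H}\,\frac\ell n\Big(\frac\beta H\Big)^H(Z2^{-s})^H\chi_s .$$
Let $\Phi=(\ell/n)(\beta/H)^HZ^{H-1}$. We claim that $F_s\le C^H\Phi/\omega_s$.

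For $s<s_0$, use $\chi_s\le11\cdot2^s/Z$, the inequality $H-1\ge H/2$, and the boundedness of $\omega_s^42^{-s/2}$. For $s=s_0$, use $2^{s_0H}\ge4^{s_0}\ge\min\{Z^2,\beta\}/C\ge Z/C$. This proves the claim.

If $C^H\Phi\le1/20$, then $\sum_s\sum_{t\ge1}F_s^t\le0.3$, which contradicts Step 2. So $\Phi\ge C^{-H}$, that is,
$$\beta^{1/\theta}\ge C^{-H}H^{(3H-1)/2}\,n/\ell .$$
The theorem follows, since $\theta H\le1$ and $\theta(3H-1)/2\ge3p/(2p+2)$. ∎

### B. Integer Streams and Finite Words

*Proof of Theorem 4:* We may assume $H\le S$. Put $N=100Sw$, $E=10N^2$ and $J=\lfloor\log n/\log E\rfloor-1$. We may also assume $\log n\ge4\log E$, since otherwise the bound is trivial.

Choose $x_0,\dots,x_N\in[n]$ and $j\in\{1,\dots,J\}$ independently and uniformly. Let $R=E^j$, and take
$$v=9NR\,e_{x_0}+\sum_{i=1}^N\xi_ie_{x_i},$$
where the $\xi_i$ are independent and uniform in $[R]$. This is a valid input with dominant key $x_0$. Fix the sketch's coins so that $x_0$ is listed with probability at least $2/3$.

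For a group element $g$, let $|g|$ be the least $\|c\|_1$ over integer vectors $c$ with $g=\sum_{i=1}^Nc_ia_{x_i}$, or $\infty$ if there is none. This function is symmetric and subadditive. Shifting the noise $\sum\xi_ia_{x_i}$ by $g$ changes its distribution by at most $|g|/R$ in total variation.

Among $a_{x_0},\dots,a_{x_N}$, take a maximal subfamily with distinct subset sums. It has at most $Sw$ members. Every other element is a combination of them with coefficients in $\{0,\pm1\}$. So at most $Sw$ of the $N+1$ elements fail to be such a combination of the others. By symmetry, $|a_{x_0}|\le N$ with probability at least $0.99$.

For a set $U$ of $H$ words, let $V_U(r)$ count the elements supported on $U$ with $|g|\le r$. Among those with $|g|\le9N^2R$, choose a maximal set with pairwise distances above $2R/E$, and call it the *net* of $U$. The balls of radius $R/E$ around its points are disjoint and lie in the ball of radius $ER$. So the net has at most $V_U(E^{j+1})/V_U(E^{j-1})$ points.

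These ratios are at least 1, and their product over $j$ is at most $2^{2Hw}$. For each $U$, at least 99% of the values of $j$ therefore give a net of size at most $2^{200Hw/J}$.

Fix for each key $x$ a set $U$ containing the support of $a_x$. Given $x_1,\dots,x_N$ and $j$, call $x$ *typical* if $|a_x|\le N$ and the net of its set has this size bound. Then $x_0$ is typical with probability at least $0.98$.

For a typical key, replace $9NR\,a_x$ by a net point within distance $2R/E$. This changes its probability of being listed by at most $2/E\le0.01$. For the keys sent to one net point, the new probabilities sum to at most $\sqrt n$. Hence
$$\frac23\le0.03+\frac{S^H\,2^{200Hw/J}}{\sqrt n}.$$
Since $w/J=O(\log E)=O(\log(S\log n))$, the bound follows. ∎

## VI. Related Work

The closest upper bounds are [1] and [2]. Our grouping step follows the deltoids approach [8], and the random signs come from CountSketch [9]. Using the code of [2] with long symbols already leads to $O(\log n/\log B)$ accesses with an unspecified constant. The new content of Theorem 3 is the optimal leading constant.

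Reading key bits from the ratio of two measurements is an established idea in sparse recovery. Indyk, Price and Woodruff [10] use it to gain a number of bits logarithmic in the signal-to-noise ratio. Protecting each bit position with its own code is the multilevel coding of Imai and Hirakawa [11]. We combine these ideas so that one access supplies both an address word and a value word, with only $O(1)$ redundant bits.

The closest lower bound is due to Larsen, Nelson and Nguyen [12]. With polylogarithmic space and polynomially small failure probability, it gives $\Omega(\sqrt{\log n/\log\log n})$ accesses for every algorithm whose addresses depend only on the key and the random coins. Theorem 4 concerns the narrower class of linear sketches. For that class it is quadratically larger and holds at constant failure probability.

The Gaussian input in Theorem 2 follows Price and Woodruff [13], and the random restriction in its second step follows Bourgain and Tzafriri [14]. Packing arguments and geometrically spaced scales appear in [15].

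Alman and Yu [16] obtain sublogarithmic update time by buffering items and processing them in batches. Their addresses depend on the history of the stream, so our lower bounds do not apply to that approach.

## VII. Conclusion

For fixed $H\ge2$, $k\ge20$, large $n/k$ and constant failure probability per key, listing the heavy changes of a real-valued stream among $O(k)$ keys with a linear sketch takes $\Theta(k(n/k)^{1/(2H-1)})$ counters. This size is attainable with detection time nearly linear in the sketch. For $p=1$ and growing $H$, a factor $O(H^{1/4})$ remains between our bounds. The exact exponent at polynomially small failure probability is also open. Our results are analytical, and we have not tested the schemes on traffic traces.
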